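\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}

\title{A Translation Approach to Identifiability and Learning\\ in Factorial Gaussian Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the identifiability and recovery results of S\"ubakan, Traa, Smaragdis and Stein for factorial Gaussian models. First, their two identifiability theorems are obtained without any rank computation. Second, we prove that an emission matrix with an incoherent shared component can be recovered from the unlabeled cluster centers. The proof has two steps: unique factorization of polynomials determines each block up to a translation, and a sum of inequalities shows that the translations vanish. It needs only part of the original incoherence assumption. Our recovery procedure differs from the original one, which fails on an explicit example that satisfies all of its hypotheses.
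\end{abstract}

\section{Introduction}
In a factorial model, the mean of an observation is a sum of $K$ vectors, one from each of $K$ blocks of $M$ vectors \cite{gh95,gj97}. Only the sums are visible, and the learning problem is to find the blocks.

S\"ubakan, Traa, Smaragdis and Stein \cite{stss} state three results on this problem. The blocks are not identifiable, even when the hidden states are given (their Theorem 1). Given the states, they become identifiable if they share a component (their Theorem 2). Finally, if the shared component is incoherent with the others, the blocks can be computed from the $M^K$ sums without knowing the states (their Section 3.1.2). The last result carries most of the difficulty. The argument for it has three stages: a case analysis of sorted correlations, deferred to a supplement that we have not seen; a second lemma on the order of the correlations; and a sparse regression, justified empirically.

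We treat all three results by asking how the blocks can be translated. The first two then take a few lines each (Section \ref{sec:id}), and the third follows from two short lemmas (Section \ref{sec:learn}). The outside facts used are textbook algebra, chiefly unique factorization of polynomials and Eisenstein's criterion.

The third result needs a qualification. As an assertion about the particular algorithm in \cite{stss}, it is false (Section \ref{sec:ex}). We obtain the same output from the same input, under weaker hypotheses, with a different algorithm. We assume $M\ge3$, as does Lemma 3 of \cite{stss}, and we show that for $M=2$ no algorithm can succeed under these hypotheses.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $\langle a,b\rangle=a^\top b$, and $e_i$ for the $i$th coordinate vector. When the order of its columns does not matter, a matrix is identified with the multiset of its columns. For finite multisets $A,B\subset\mathbb R^L$, the sum $A+B$ consists of all $a+b$, counted with multiplicity, and we call $A$ and $B$ its \emph{summands}. The empty sum is $\{0\}$, and $A+u$ is the translate of $A$ by a vector $u$.

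\subsection{Definitions and Background}
\noindent\textbf{Factorial Gaussian model:}
Let $K\ge2$. The emission matrix $O=[O^1,\dots,O^K]$ has blocks $O^k=[\mu^k_1,\dots,\mu^k_M]\in\mathbb R^{L\times M}$. In state $m=(m_1,\dots,m_K)\in[M]^K$, an observation has distribution $\mathcal N(x(m),\Sigma)$, where
\begin{equation}\label{eq:mean}
x(m)=\mu^1_{m_1}+\dots+\mu^K_{m_K}.
\end{equation}
The states may be independent over time (a factorial mixture) or Markov (a factorial HMM). Our arguments apply to both.

\medskip\noindent\textbf{Assignments and centers:}
A state is encoded by stacking $e_{m_1},\dots,e_{m_K}$. The assignment matrix $R$ has one such column for each observation, so the means are the columns of $OR$. The matrix $R^c$ lists every state once. The multiset of cluster centers is
\[
X^c=OR^c=O^1+\dots+O^K.
\]
``Up to permutation'' allows reordering the blocks and reordering the columns inside each block.

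\medskip\noindent\textbf{Background:}
The freedom to move a constant between the terms of an additive model is familiar from the analysis of variance, and Ghahramani and Jordan \cite{gj97} already remark that the factorial HMM is overparameterized. The states used in our Theorem \ref{thm:id} are those on which \cite{stss} evaluates a null vector. Section \ref{sec:id} is thus a shorter arrangement of known ideas.

Encoding sums of multisets as products of polynomials is classical. Margara \cite{margara} discusses it together with a greedy test for summands, which we also use. Van de Woestijne \cite{woestijne} classifies small cases in which such decompositions are not unique. Reducing real exponents to integer ones through a rational basis goes back at least to Ritt \cite{ritt}, and the irreducibility of Fermat polynomials is a standard exercise. Behr and Munk \cite{behr} study a related recovery problem for sources with a known finite alphabet. What we add is the application of these algebraic tools to the factorial model, and Lemma \ref{lem:align}, whose proof uses the common device of testing two solutions against each other and adding the inequalities.

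\section{Identifiability}\label{sec:id}
In this section the assignment matrix is given. A Gaussian distribution determines its mean, so two emission matrices have the same likelihood function exactly when they give the same $x(m)$ for every state that occurs.

\begin{thm}\label{thm:nonid}
For every assignment matrix $R$ and emission matrix $O$, infinitely many emission matrices have the same likelihood function as $O$.
\end{thm}

\noindent\textbf{Proof:}
Add any vector $u$ to the columns of $O^1$ and subtract it from the columns of $O^2$. No sum \eqref{eq:mean} changes. \hfill$\square$

\medskip
Small $u$ preserve full column rank of the blocks, and only finitely many $u$ give a permutation of $O$. Hence the ambiguity remains if we require full rank and work up to permutation. The following restriction from \cite{stss} removes it.

\begin{defn}
In a \textbf{shared component factorial model (SC-FM)}, there is a vector $s$ with $\mu^k_M=s$ for all $k\in[K]$. Merging the $K$ copies of $s$ in $O$, and adding up the corresponding rows of $R$, gives matrices $\widetilde O$ and $\widetilde R$ with $\widetilde O\widetilde R=OR$.
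\end{defn}

\begin{thm}\label{thm:id}
Given an assignment matrix in which every state occurs, the emission matrix of an SC-FM is identifiable. It suffices that the states with at most one entry different from $M$ occur.
\end{thm}

\noindent\textbf{Proof:}
With $i$ in position $k$, we have
\[
s=\tfrac1K\,x(M,\dots,M),\qquad \mu^k_i=x(M,\dots,i,\dots,M)-(K-1)s. \tag*{$\square$}
\]

The rank formulas, from which \cite{stss} derives these theorems, now follow from them.

\begin{cor}
$\operatorname{rank}R^c=\operatorname{rank}\widetilde R^c=KM-(K-1)$.
\end{cor}

\noindent\textbf{Proof:}
Take $L=1$. By Theorem \ref{thm:id} the map $\widetilde O\mapsto\widetilde O\widetilde R^c$ is injective, so the $KM-(K-1)$ rows of $\widetilde R^c$ are independent. Any $O$ becomes an SC-FM with the same means if block $k$ is translated by $\frac1K\sum_j\mu^j_M-\mu^k_M$. So $R^c$ and $\widetilde R^c$ have the same row space. \hfill$\square$

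\section{Learning}\label{sec:learn}
Now the states are unknown. As in Section 3.1 of \cite{stss}, the input is $X^c$, with its columns in an unknown order, and the blocks have full column rank. The incoherence assumptions made there are
\begin{equation}\label{eq:old}
\langle\mu'',s\rangle\le\langle\mu,\mu'\rangle
\qquad\text{and}\qquad
\langle\mu'',s\rangle\le\langle s,s\rangle
\end{equation}
for all non-shared components $\mu,\mu',\mu''$ with $\mu$ and $\mu'$ in different blocks. We keep only the case $\mu''=\mu$ of the first inequality.

\begin{defn}
An SC-FM with shared component $s$ is \textbf{incoherent} if
\begin{equation}\label{eq:inc}
\langle\mu,\nu-s\rangle\ge0
\qquad\text{for all }\mu\in O^k\setminus\{s\},\ \nu\in O^j,\ j\ne k.
\end{equation}
\end{defn}

Allowing $\nu=s$ in \eqref{eq:inc} adds no condition, so \eqref{eq:old} implies \eqref{eq:inc}.

\subsection{Finding the blocks up to translation}
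A block of full column rank is affinely independent, and so are its translates. Such sets behave like primes under addition.

\begin{lem}\label{lem:prime}
Let $A_1,\dots,A_n,B\subset\mathbb R^L$ be affinely independent sets of $M\ge3$ points each, and suppose that $A_1+\dots+A_n=B+Y$ for a multiset $Y$. Then there are an index $k$ and a vector $u$ with $B=A_k+u$ and $Y=\big(\sum_{j\ne k}A_j\big)-u$.
\end{lem}

\noindent\textbf{Proof:}
The finitely many points involved generate an additive group $G\cong\mathbb Z^r$. Encode a multiset $A\subset G$ by the Laurent polynomial $p_A=\sum_{a\in A}z^a$, so that the hypothesis reads
\[
p_{A_1}\cdots p_{A_n}=p_B\,p_Y .
\]
Complex Laurent polynomials factor uniquely up to the units $cz^u$, $c\neq0$. If $p_B$ and all $p_{A_k}$ are irreducible, then $p_B=cz^up_{A_k}$ for some $k$. Comparing coefficients gives $c=1$, and cancelling $p_B$ gives the formula for $Y$.

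To prove irreducibility, let $A$ be one of these sets, translated so that $A=\{0,d_1,\dots,d_{M-1}\}$. Extend the independent vectors $d_i$ to a basis $d_1,\dots,d_r$ of the rational span of $G$. Choose an integer $q\ge1$ such that $G$ lies in the integer span of the $d_i/q$. In the variables $y_i=z^{d_i/q}$,
\[
p_A=y_1^q+h,\qquad h=1+y_2^q+\dots+y_{M-1}^q .
\]
Since $M\ge3$, the polynomial $h$ has a prime factor. This factor is not repeated, for otherwise it would divide $h-\frac1q\sum_iy_i\,\partial h/\partial y_i=1$. By Eisenstein's criterion, $p_A$ is irreducible in $\mathbb C[y_1,\dots,y_r]$. Clearing monomial denominators, we see that whenever $p_A$ is a product of two Laurent polynomials, one of them has a single term and is therefore a unit. \hfill$\square$

\subsection{Finding the translations}
What remains is the ambiguity of Theorem \ref{thm:nonid}, and incoherence rules it out.

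\begin{lem}\label{lem:align}
Let $O$ and $\widehat O$ be incoherent SC-FMs with at least three distinct points in each block. Suppose that $\widehat O^k=O^k+u_k$ as sets, where $\sum_ku_k=0$. Then every $u_k$ is zero.
\end{lem}

\noindent\textbf{Proof:}
Let $s$ and $\widehat s$ be the shared components, so that $\widehat s-u_j\in O^j$ and $s+u_j\in\widehat O^j$. Fix $j\ne k$, and choose $\mu\in O^k$ different from $s$ and from $\widehat s-u_k$. Condition \eqref{eq:inc}, for $O$ and for $\widehat O$, gives
\[
\langle\mu,\ \widehat s-u_j-s\rangle\ge0,
\qquad
\langle\mu+u_k,\ s+u_j-\widehat s\rangle\ge0 .
\]
Adding these gives $\langle u_k,\,s+u_j-\widehat s\rangle\ge0$. Summing over $k\ne j$ and then over $j$, we obtain
\[
0\le\sum_j\langle-u_j,\ s+u_j-\widehat s\rangle=-\sum_j\|u_j\|^2. \tag*{$\square$}
\]

\subsection{Summary of the recovery procedure}
Algorithm \ref{alg} has one step for each lemma.

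\begin{algorithm}[h]
\caption{Recovering the emission matrix from unlabeled centers}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} The multiset $X^c$ and the integers $M$, $K$.
\STATE \textbf{Output:} Blocks $\widehat O^1,\dots,\widehat O^K$.
\STATE $\bullet$ Set $Y=X^c$. For $k=1,\dots,K$, find an affinely independent set $B_k\subseteq Y$ of $M$ points such that $Y=B_k+Y'$ for some $Y'$, and replace $Y$ by $Y'$.
\STATE $\bullet$ For each $(b_1,\dots,b_K)\in B_1\times\dots\times B_K$, form the candidate $\widehat s=\frac1K\sum_kb_k$, $\widehat O^k=B_k-b_k+\widehat s$. Return the first incoherent candidate.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:learn}
Let $M\ge3$, and let $O$ be an incoherent SC-FM whose blocks have full column rank. Given $X^c$, Algorithm \ref{alg} returns $O$ up to permutation. In particular, this holds under the assumptions \eqref{eq:old}.
\end{thm}

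\noindent\textbf{Proof:}
A translated sum of blocks contains a translate of each of those blocks, and that subset is a summand. By Lemma \ref{lem:prime} and induction, each round of the first step therefore succeeds, extracts a translate of an unused block, and leaves a translated sum of the others. The last round has $B_K=Y$, so $\sum_kB_k=X^c$.

After reordering the blocks, every candidate thus satisfies $\widehat O^k=O^k+u_k$ and $\sum_k\widehat O^k=X^c$. Comparing centroids gives $\sum_ku_k=0$. When each $b_k$ is the point of $B_k$ corresponding to $s$, all the $u_k$ equal $\widehat s-s$, so they vanish and the candidate is $O$ with its shared component. Hence an incoherent candidate exists. By Lemma \ref{lem:align}, every incoherent candidate has the same blocks as $O$. \hfill$\square$

\subsection{On the cost of the procedure}
Let $N=M^K$ be the number of centers. The second step tests at most $N$ candidates. Each round of the first step can be done by trying at most $N^M$ subsets $B$ and using long division, as in \cite{margara}: repeatedly delete from $Y$ the translate of $B$ whose lexicographically least point is the least remaining point. These deletions are forced, so $B$ is a summand exactly when they exhaust $Y$. For fixed $M$, the number of arithmetic operations and comparisons is polynomial in the size of the input.

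The search over subsets is unnecessary when $\widetilde O$ has full column rank. Suppose that the states of two centers $x,y$ differ in $j$ positions. By linear independence, $x'-y'=x-y$ holds exactly when the states of $x',y'$ match those of $x,y$ in these positions and agree with each other elsewhere. So this difference occurs $M^{K-j}$ times, and counting the $N^2$ differences reveals $j$ for every pair. Call two centers adjacent when $j=1$. The neighbors of a fixed center $x$ form $K$ cliques with no edges between them, and each clique together with $x$ is a translate of a block. Subtracting $\frac{K-1}{K}x$ from these sets gives $B_1,\dots,B_K$ with sum $X^c$.

\section{Examples}\label{sec:ex}

\subsection{The sorted correlation rule can fail}
The algorithm of \cite{stss} scores each center by the sum of its $(M-1)^K$ smallest inner products with the centers. Following Lemma 3 of that paper, it takes the center of least score to be $Ks$. Let $M=3$, $K=2$, $L=5$, and
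\[
O^1=[e_1,e_2,s],\qquad O^2=[e_3,e_4,s],\qquad s=(-5,-1,-5,-1,1)^\top .
\]
The five components are linearly independent. The inequalities \eqref{eq:old} hold strictly, even for $\mu,\mu'$ in the same block, because their left sides are negative and their right sides are not. The sorted inner products of two of the centers are as follows.
\[
\begin{array}{c|rrrr|rrrrr|c}
\text{center}&\multicolumn{4}{c|}{\text{four smallest}}&\multicolumn{5}{c|}{\text{others}}&\text{score}\\\hline
2s&-20&-12&-12&-4&96&96&104&104&212&-48\\
e_1+e_3&-20&-10&-10&-9&-9&0&1&1&2&-49
\end{array}
\]
So the rule does not select $2s$. Its estimate of $s$ is the average of two different components, which by linear independence is not a column of $O$. Theorem \ref{thm:learn} does apply to this example.

\subsection{Two states per block are not enough}
Let $M=K=L=2$, with $s=(2,0)^\top$, $\mu^1_1=(-2,1)^\top$ and $\mu^2_1=(-2,-1)^\top$. Both blocks have full rank, and \eqref{eq:old} holds strictly. The same is true of $-O$, which is not a permutation of $O$. Both matrices have the centers $(\pm4,0)^\top$ and $(0,\pm1)^\top$. Thus $M\ge3$ cannot be dropped from Theorem \ref{thm:learn}. This agrees with the remark in \cite{stss} that $M=2$ calls for a further assumption.

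\section{Conclusions and Discussion}
For $M\ge3$, the hypotheses of the recovery theorem have separate roles. Full column rank alone determines the blocks up to translation, and so settles the grouping of the components. Sharing and incoherence serve only to fix the translations. Like the guarantee stated in \cite{stss}, Theorem \ref{thm:learn} takes the exact centers as input. We have not analyzed the effect of errors from the clustering stage, and a quantitative version of the two lemmas would be a natural next step.

\end{document}
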